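\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows,automata}

\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\mainmatter

\title{A Short Proof of the Criterion for Memoryless Near-Optimality in
Stochastic Rabin Games with Discounted Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memoryless Near-Optimality in Stochastic Rabin Games}
\institute{}
\maketitle

\begin{abstract}
In a finite turn-based stochastic game, a system may have to satisfy a Rabin
condition with probability 1 while securing, from every state, the optimal
discounted reward up to an error $\varepsilon$. Wen and Topcu showed that
memoryless strategies can do this for every $\varepsilon>0$ exactly when some
memoryless almost-sure winning strategy gives positive probability to an
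optimal action at each system state. We give a short, complete proof. One
telescoping sum handles the reward in both directions, and a comparison of two
runs handles the Rabin condition. The only result we import is the optimality
equation by which optimal actions are defined. When the system can win almost
surely from every state, the criterion also applies to optimality among the
almost-sure winning strategies.
\end{abstract}

\section{Introduction}

A turn-based stochastic game describes a \emph{system} that interacts with a
hostile \emph{environment} and with chance. Two kinds of demands are commonly
made of the system. A Rabin condition restricts the set of states that are
visited infinitely often. A discounted reward measures performance and is
determined mostly by the first steps. A strategy with memory can attend to the
reward first and to the Rabin condition later. A memoryless strategy has to
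serve both demands with a single distribution over actions at each state.

Whether it can do so depends on the Rabin condition. Consider the game in
Fig.~\ref{fig:example}, a variant of the examples in \cite{wen2015}. Its
optimal actions are \emph{stay} and \emph{back}. If $y$ must be visited
infinitely often, the system can play these actions and add a small probability
of \emph{go}. It then wins almost surely at an arbitrarily small cost. If,
moreover, $x$ may be visited only finitely often, a memoryless strategy can win
only by giving up \emph{back} altogether, and so it earns nothing from $y$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,auto,node distance=3.2cm,
                    semithick]
  \node[initial,state] (x) {$x$};
  \node[state] (y) [right of=x] {$y$};
  \path (x) edge [loop above] node {\emph{stay}, 1} (x)
            edge [bend left]  node {\emph{go}, 0} (y)
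        (y) edge [loop above] node {\emph{wait}, 0} (y)
            edge [bend left]  node {\emph{back}, 0} (x);
\end{tikzpicture}
\caption{A deterministic game with two system states. Each edge carries an
action and its reward.}
\label{fig:example}
\end{figure}

The main theorem of Wen and Topcu \cite[Theorem~3]{wen2015} says that this is
the only obstacle. Memoryless almost-sure winning strategies come arbitrarily
close to the optimal value at all states if and only if one of them keeps an
optimal action at every system state. Our purpose is to prove this theorem by
simpler means.

\paragraph{Related work.}
The argument in \cite{wen2015} starts from a description of the optimal
strategies (Lemma~3 there) and combines three more lemmas. Lemma~4 bounds the
effect of perturbing an optimal strategy, and Lemma~6 supplies the converse
direction; both are stated without proof. Lemma~5 says that almost-sure winning
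depends only on the supports of a memoryless strategy. Its proof is sketched,
after \cite{chatterjee2005}, from the end-component theorem
\cite{dealfaro1997}. We know of no other proof of the criterion. The same
authors later showed that the desired strategies always exist for realizable
specifications given by deterministic B\"uchi automata \cite{wen2016}.

Our ingredients have known origins. Shifting probability to optimal actions
inside a fixed support is the idea of \cite{wen2015}. The telescoping sum is
the performance difference identity \cite{kakade2002}, which appears for
turn-based games in terms of modified costs \cite{hansen2013}. Our comparison
of runs is a pared-down form of the reasoning behind end components
\cite{courcoubetis1995,dealfaro1997}, and it borrows uniform randomization over
a recurrent set from \cite{chatterjee2004}. The related principle that chance
may be replaced by fairness in stochastic Rabin games is developed in
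\cite{banerjee2023}. Quantitative robustness under changes that preserve
supports is proved for parity games in \cite{chatterjee2012}. None of these
results is assumed below.

\paragraph{Contribution.}
The criterion belongs to \cite{wen2015}. We simplify its proof in two ways.
\begin{enumerate}
\item The three lemmas of \cite{wen2015} on rewards are replaced by one
two-sided inequality, which is read off a single identity
(Lemma~\ref{lem:gap}). The strategies we need lie on a line segment along which
this bound is linear, so no perturbation estimate is required.
\item Independence of the exact probabilities is proved directly
(Lemma~\ref{lem:support}). Almost every run of the new strategy is shown to
have the same recurrent states as a winning run of the old one. The only
estimate is $(1-c)^k\to0$. We invoke neither the end-component theorem nor
memoryless determinacy of Rabin games.
\end{enumerate}

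\section{Preliminaries}

We work in the model of \cite{wen2015}, with lighter notation.

\paragraph{Turn-based Rabin game.}
A game $G=(S,S_s,S_e,I,A,T,W)$ has a finite state set $S$, partitioned into
system states $S_s$ and environment states $S_e$, and initial states
$I\subseteq S$. Each state $s$ has a nonempty set $A^G(s)$ of available
actions, taken from the finite set $A$. The owner of $s$ picks $a\in A^G(s)$,
and the next state is $s'$ with probability $T(s,a)(s')$. This produces a
\emph{run} $\pi=s_0a_0s_1a_1\cdots$. Let $\Inf(\pi)$ be the set of states that
occur in $\pi$ infinitely often. The set $W$ consists of pairs of subsets of
$S$, and $\pi$ is \emph{winning} if $\Inf(\pi)$ misses $E$ and meets $F$ for
some $(E,F)\in W$.

\paragraph{Strategy.}
A \emph{strategy} of a player maps each finite sequence of states that ends in
a state of that player to a distribution over the available actions. We write
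$\sigma$ for system strategies and $\eta$ for environment strategies. A
strategy is \emph{memoryless} if it depends only on the current state. The
\emph{support} of a memoryless $\sigma$ at $s\in S_s$ is
$A_\sigma(s)=\{a\mid\sigma(s)(a)>0\}$.

\paragraph{Winning region and winning strategy.}
A strategy $\sigma$ \emph{wins almost surely from $s$} if, against every
$\eta$, the run from $s$ is winning with probability 1. It is
\emph{almost-sure winning} if it does so from every $s\in I$. The
\emph{almost-sure winning region} $W^G_{as}$ consists of the states from which
some $\sigma$ wins almost surely.

\paragraph{Discounted reward and $\varepsilon$-optimal strategy.}
Fix rewards $\mathcal R:S\times A\times S\to\mathbb R$ and a discount factor
$\gamma\in(0,1)$. Put
\[
V(s,\sigma,\eta)=\Ex_s^{\sigma,\eta}\sum_{t\ge0}\gamma^t
\mathcal R(s_t,a_t,s_{t+1}),
\qquad
V^*(s)=\sup_\sigma\inf_\eta V(s,\sigma,\eta).
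\]
The \emph{loss} of $\sigma$ is
\[
\ell(\sigma)=\max_{s\in S}\,\sup_\eta\,\big(V^*(s)-V(s,\sigma,\eta)\big),
\]
and $\sigma$ is \emph{$\varepsilon$-optimal} if $\ell(\sigma)\le\varepsilon$.

\paragraph{Optimal action.}
The \emph{gap} of an action $a\in A^G(s)$ is
\[
\Delta(s,a)=V^*(s)-\sum_{s'\in S}T(s,a)(s')
\big(\mathcal R(s,a,s')+\gamma V^*(s')\big).
\]
In this notation, the optimality equation for discounted games
\cite{shapley1953,filar1997} reads
\begin{equation}
\min_{a\in A^G(s)}\Delta(s,a)=0\quad(s\in S_s),\qquad
\max_{a\in A^G(s)}\Delta(s,a)=0\quad(s\in S_e).
\label{eq:shapley}
\end{equation}
The \emph{optimal actions} at $s\in S_s$ form the set
$A^*(s)=\{a\in A^G(s)\mid\Delta(s,a)=0\}$.

\section{Problem Formulation}
\label{sec:problem}

The criterion answers the following question.

\begin{problem}
\label{prob:main}
For which $G$, $\mathcal R$ and $\gamma$ does the system have, for every
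$\varepsilon>0$, a memoryless strategy that is almost-sure winning and
$\varepsilon$-optimal?
\end{problem}

The wording of \cite{wen2015} allows two variations. First, memoryless
strategies are said there to \emph{suffice} for an objective if one of them
meets it whenever any strategy does. Second, $\varepsilon$-optimality may be
taken \emph{over the almost-sure winning strategies}, which means that the loss
is measured against the supremum over these strategies only. Wen and Topcu
apply their theorem after restricting the game to its almost-sure winning
region, so that $W^G_{as}=S$. In that setting we show that neither variation
changes the answer.

For unrestricted games the variations do not obey the criterion, as one sees
from \cite[Fig.~2]{wen2015}. There the system chooses once between a losing
sink with reward 1 per step and a winning sink with no reward. All almost-sure
winning strategies behave like the same memoryless one, so memoryless
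strategies suffice, although none of the winning ones uses the optimal action.

In the next section we solve Problem~\ref{prob:main} for all games
(Theorem~\ref{thm:main}) and then deduce the variations for $W^G_{as}=S$
(Corollary~\ref{cor:suffice}).

\section{Near-Optimal Almost-Sure Winning Strategies}

\paragraph{The loss of a memoryless strategy.}
For a memoryless $\sigma$, let
\[
g(\sigma)=\max_{s\in S_s}\sum_{a\in A^G(s)}\sigma(s)(a)\,\Delta(s,a)\ \ge\ 0
\]
be its largest average gap, with $g(\sigma)=0$ if $S_s=\emptyset$. This
one-step quantity determines the loss up to a constant factor.

\begin{lemma}
\label{lem:gap}
Every memoryless system strategy $\sigma$ satisfies
\[
g(\sigma)\le\ell(\sigma)\le\frac{g(\sigma)}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Fix a starting state $s$ and any $\eta$. By the definition of the gap,
$\Delta(s_t,a_t)$ has the same expectation as
$V^*(s_t)-\gamma V^*(s_{t+1})-\mathcal R(s_t,a_t,s_{t+1})$. Multiply by
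$\gamma^t$ and sum over $t$. The terms with $V^*$ telescope, leaving
\begin{equation}
V^*(s)-V(s,\sigma,\eta)=\sum_{t\ge0}\gamma^t\,
\Ex_s^{\sigma,\eta}\Delta(s_t,a_t).
\label{eq:telescope}
\end{equation}
(So far $\sigma$ need not be memoryless.) The environment's gaps are
nonpositive by \eqref{eq:shapley}, so each expectation on the right is at most
$g(\sigma)$. This is the upper bound. For the lower bound, let $\eta$ play only
actions of gap zero. Then all terms are nonnegative, and for a suitable $s$ the
first term equals $g(\sigma)$. \qed
\end{proof}

\paragraph{Changing probabilities within a support.}
Call states and state-action pairs \emph{vertices}, and view a run $\pi$ as the
sequence of vertices $s_0,(s_0,a_0),s_1,(s_1,a_1),\dots$ Let $\Rec(\pi)$ be the
nonempty set of vertices that occur infinitely often, so that
$\Inf(\pi)=\Rec(\pi)\cap S$. We use the following observation twice.
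\begin{itemize}
\item[$(*)$] If each visit to a vertex $v$ is followed by the vertex $w$ with a
fixed probability $c>0$, whatever the past, then almost surely $v\in\Rec(\pi)$
implies $w\in\Rec(\pi)$.
\end{itemize}
Indeed, the probability that after time $n$ the run visits $v$ at least $k$
times and never visits $w$ is at most $(1-c)^k$. Let $k\to\infty$ and take the
union over $n$.

\begin{lemma}
\label{lem:support}
Let $\sigma$ and $\sigma'$ be memoryless system strategies with the same
support at every system state. If $\sigma$ is almost-sure winning, then so is
$\sigma'$.
\end{lemma}

\begin{proof}
Let $H$ be the graph of possible moves, which is the same for both strategies.
It has an edge $s\to(s,a)$ for each $a\in A_\sigma(s)$ if $s\in S_s$ and for
each $a\in A^G(s)$ if $s\in S_e$, and an edge $(s,a)\to s'$ whenever
$T(s,a)(s')>0$.

Let $\sigma'$ play from $s_0\in I$ against any environment strategy. By $(*)$,
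the run $\pi$ is almost surely a path of $H$ such that every edge leaving the
set $\Rec(\pi)$ starts at an environment state. Fix any such $\pi$. We show
that it is winning.

Let $\eta_\pi$ be the memoryless strategy that, at $s\in S_e$, chooses
uniformly among the actions played infinitely often at $s$ in $\pi$, or among
all available actions if there are none. The pair $(\sigma,\eta_\pi)$ defines a
Markov chain on the vertices. Its graph $H_\pi$ is exactly $H$ with the edges
leaving $\Rec(\pi)$ deleted.

Run this chain from $s_0$. With positive probability its run $\rho$ enters
$\Rec(\pi)$, since it may follow $\pi$ up to the first vertex in that set.
Almost surely $\rho$ is a path of $H_\pi$ and is winning, by the assumption on
$\sigma$. Almost surely, by $(*)$, no edge of $H_\pi$ leaves $\Rec(\rho)$. Fix
one $\rho$ with all these properties.

Now each run traps the other. The run $\rho$ enters $\Rec(\pi)$ and cannot
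leave it, so $\Rec(\rho)\subseteq\Rec(\pi)$. Some tail of $\pi$ stays in
$\Rec(\pi)$ and is therefore a path of $H_\pi$. This tail visits every vertex
of $\Rec(\pi)$, so it enters $\Rec(\rho)$, which it cannot leave. Hence
$\Rec(\pi)=\Rec(\rho)$, and $\pi$ is winning because $\rho$ is. \qed
\end{proof}

\paragraph{Combining the two objectives.}
The criterion of Wen and Topcu follows at once.

\begin{theorem}
\label{thm:main}
Let $G$ be a finite turn-based Rabin game with rewards $\mathcal R$ and
discount factor $\gamma\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, some memoryless system strategy is
almost-sure winning and $\varepsilon$-optimal.
\item[(b)] Some memoryless almost-sure winning system strategy $\sigma$
satisfies $A_\sigma(s)\cap A^*(s)\ne\emptyset$ for all $s\in S_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). There are finitely many gaps, so we can choose
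$\varepsilon>0$ smaller than every positive one. Take $\sigma$ from (a). By
Lemma~\ref{lem:gap}, $g(\sigma)\le\varepsilon$. Thus at each $s\in S_s$ some
action in $A_\sigma(s)$ has gap at most $\varepsilon$, and hence gap zero.

(b)$\Rightarrow$(a). Let $\tau$ play a fixed action of $A_\sigma(s)\cap A^*(s)$
at each $s\in S_s$, and put
\[
\sigma_p(s)=(1-p)\,\tau(s)+p\,\sigma(s),\qquad 0<p\le1.
\]
This memoryless strategy has the same supports as $\sigma$, so it is
almost-sure winning by Lemma~\ref{lem:support}. The actions of $\tau$ have gap
zero, so $g(\sigma_p)=p\,g(\sigma)$. By Lemma~\ref{lem:gap},
$\ell(\sigma_p)\le p\,g(\sigma)/(1-\gamma)$, which tends to $0$ with $p$. \qed
\end{proof}

\paragraph{Optimality over almost-sure winning strategies.}
It remains to treat the variations from Section~\ref{sec:problem}. For this we
apply \eqref{eq:telescope} to the switching strategy of
\cite[Lemma~1]{wen2015}.

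\begin{corollary}
\label{cor:suffice}
Suppose that $W^G_{as}=S$. Then an almost-sure winning strategy is
$\varepsilon$-optimal if and only if it is $\varepsilon$-optimal over the
almost-sure winning strategies. Moreover, (b) holds if and only if, for every
$\varepsilon>0$, memoryless strategies suffice for being almost-sure winning
and $\varepsilon$-optimal.
\end{corollary}

\begin{proof}
Let the system use optimal actions during the first $n$ steps and then start a
strategy that wins almost surely from $s_n$. The result is almost-sure winning,
because $\Inf(\pi)$ ignores finite prefixes. The first $n$ terms of
\eqref{eq:telescope} are nonpositive, so the loss is at most
$\gamma^n\max_{s,a}\Delta(s,a)/(1-\gamma)$. Thus almost-sure winning
$\varepsilon$-optimal strategies exist for every $\varepsilon>0$. It follows
that restricting the supremum in $V^*$ to almost-sure winning strategies does
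not change it, and that the sufficiency statement is equivalent to (a). \qed
\end{proof}

\begin{remark}
All we used about the Rabin condition is that it depends only on $\Inf(\pi)$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:suffice} therefore hold, with the
same proofs, for every Muller condition.
\end{remark}

\section{Conclusion}

We proved the criterion of Wen and Topcu from two elementary facts about a
memoryless strategy in a finite turn-based game. Its loss equals its largest
average gap up to a factor of $1/(1-\gamma)$, and its supports alone decide
whether it is almost-sure winning. The first fact shows that a memoryless
strategy with small enough loss has an optimal action in each support.
Together, they show that moving weight onto such actions drives the loss to
zero and preserves almost-sure winning.

\begin{thebibliography}{99}

\bibitem{banerjee2023}
T.~Banerjee, R.~Majumdar, K.~Mallik, A.-K. Schmuck, and S.~Soudjani.
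Fast symbolic algorithms for omega-regular games under strong transition
fairness. \emph{TheoretiCS}, 2, 2023. arXiv:2202.07480.

\bibitem{chatterjee2012}
K.~Chatterjee. Robustness of structurally equivalent concurrent parity games.
In \emph{FoSSaCS}, 2012. arXiv:1107.2009.

\bibitem{chatterjee2004}
K.~Chatterjee, L.~de~Alfaro, and T.~A. Henzinger.
Trading memory for randomness. In \emph{QEST}, 2004.

\bibitem{chatterjee2005}
K.~Chatterjee, L.~de~Alfaro, and T.~A. Henzinger.
The complexity of stochastic Rabin and Streett games. In \emph{ICALP}, 2005.

\bibitem{courcoubetis1995}
C.~Courcoubetis and M.~Yannakakis.
The complexity of probabilistic verification.
\emph{Journal of the ACM}, 42(4):857--907, 1995.

\bibitem{dealfaro1997}
L.~de~Alfaro. \emph{Formal Verification of Probabilistic Systems}.
PhD thesis, Stanford University, 1997.

\bibitem{filar1997}
J.~Filar and K.~Vrieze. \emph{Competitive Markov Decision Processes}.
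Springer, 1997.

\bibitem{hansen2013}
T.~D. Hansen, P.~B. Miltersen, and U.~Zwick.
Strategy iteration is strongly polynomial for 2-player turn-based stochastic
games with a constant discount factor.
\emph{Journal of the ACM}, 60(1), 2013. arXiv:1008.0530.

\bibitem{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{shapley1953}
L.~S. Shapley. Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100,
1953.

\bibitem{wen2015}
M.~Wen and U.~Topcu.
Strategy synthesis for stochastic Rabin games with discounted reward.
arXiv:1511.00647, 2015.

\bibitem{wen2016}
M.~Wen and U.~Topcu.
Probably approximately correct learning in stochastic games with temporal logic
specifications. In \emph{IJCAI}, 2016.

\end{thebibliography}

\end{document}
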